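# How Many Stochastic Rounds Do Non-Linear MNL Contextual Bandits Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang, Kim and Oh obtain $\tilde O(\sqrt T)$ regret, independent of the number of items, for multinomial logit (MNL) contextual bandits with non-linear utilities. Their contexts must be i.i.d. for about $\sqrt T$ initial rounds and may be adversarial afterwards. We determine the cost of shortening this stochastic phase for well-conditioned two-layer sigmoid networks of fixed width on $\mathbb R^d$. For every $k$ between $2$ and the width, about $dT^{1/k}$ stochastic rounds are necessary and sufficient for regret $d^{k/2}\sqrt T$. Our bounds also match between these thresholds, up to logarithmic factors, so the minimax regret is a staircase in the length of the phase. The lower bound uses contexts on which a well-conditioned network collapses to a monomial, and an adversary that never consults the unknown parameter. The upper bound applies to general smooth utilities. Given a third derivative, its leading term depends on neither the curvature constant $\kappa$ nor the geometric constant $\mu$.

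## 1 Introduction

In the MNL contextual bandit, an agent repeatedly offers at most $K$ out of $N$ items and observes which one, if any, the user takes. For general utility classes, the regret bounds of Zhang and Luo [19] grow polynomially in $N$. Hwang, Kim and Oh [7] remove this dependence for smooth classes with $d_w$ parameters that satisfy a geometric condition. They fit a pilot estimator on $\kappa^{-3/2}d_w\sqrt T$ rounds of i.i.d. contexts and then run a linearized optimistic algorithm against arbitrary contexts. Their regret is $\tilde O(\kappa^{-2}\mu^{-1}d_w\sqrt T)$.

In this model, the number of stochastic rounds is a requirement on the environment, and it grows with the horizon. Linear utilities need no such rounds. One might hope that a well-conditioned network needs only enough of them to locate the right basin, with the rest learned from adversarial contexts.

*Can the stochastic phase be shortened, and what is the best regret for a given length?*

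We answer this for the architecture used in the experiments of [7]. Our contributions are as follows.

- **A lower bound.** We construct sigmoid networks that satisfy all assumptions of [7], with $\mu=\Theta(1/d)$ and with $\kappa$ independent of $d$. With at most $d(T/d)^{1/k}$ stochastic rounds, every algorithm has regret $\Omega(\min\{T,d^{(k+1)/2}\sqrt T\})$ on them (Theorem 1). Thus, with $T^{o(1)}$ stochastic rounds, no bound $\tilde O(d^C\sqrt T)$ holds with $C$ independent of the width.

- **A matching algorithm.** We measure uncertainty through all Taylor coefficients at the pilot estimator, weighted by order (Theorem 2). This determines the minimax regret up to logarithmic factors (Theorem 3).

- **A $\kappa$-free leading term.** The conclusion of [7] asks whether the dependence on $\kappa$ can be removed. With one more derivative, we move both $\kappa$ and $\mu$ into a term of order $T^{1/3}$ (Remark 1).

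**Table 1.** Two-layer sigmoid networks of width $m$, with $m,K$ fixed and $\mu\asymp1/d$. The last four rows give minimax rates, valid for $2\le k\le m$ and $T\ge d^{k+1}$.

| Result | Stochastic rounds | Regret |
|---|---|---|
| Feel-Good TS [19] | $0$ | $\tilde O(\sqrt{dNT})$ |
| ONL-MNL [7] | $d\sqrt T$ | $\tilde O(d^2\sqrt T)$ |
| This work, $k=2$ | $d\sqrt T$ | $\tilde\Theta(d\sqrt T)$ |
| This work, $k=3$ | $dT^{1/3}$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |
| This work, $k=4$ | $dT^{1/4}$ | $\tilde\Theta(d^2\sqrt T)$ |
| This work, general $k$ | $dT^{1/k}$ | $\tilde\Theta(d^{k/2}\sqrt T)$ |

## 2 Preliminary

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $\|x\|_V^2=x^\top Vx$. The unit ball of $\mathbb R^{d_w}$ is $\mathbb B$, where $d_w\ge2$. Derivatives $\nabla^jf_w(x)$ are taken in $w$. We write $\sigma(s)=1/(1+e^{-s})$ and $h^2(P,P')=1-\sum_i\sqrt{P_iP'_i}$. An average over the empty set is $0$.

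### 2.1 Problem Setting

**MNL contextual bandits.** In round $t$, the agent sees features $x_{t1},\dots,x_{tN}$ in the unit ball of $\mathbb R^d$ and revenues $r_{ti}\in[0,1]$. It offers $S_t\in\mathcal S=\{S\subset[N]:|S|\le K\}$. For a utility vector $g$, set $g_0=r_{t0}=0$ and
$$P_i(g)=\frac{e^{g_i}}{1+\sum_{j\in S}e^{g_j}}\quad(i\in S\cup\{0\}),\qquad R_t(S,g)=\sum_{i\in S}P_i(g)\,r_{ti}.$$
Let $g_t(w)=(f_w(x_{ti}))_i$. The user's choice $i_t$ is drawn from $P(g_t(w^*))$ on $S_t\cup\{0\}$, and
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{S\in\mathcal S}R_t(S,g_t(w^*))-R_t(S_t,g_t(w^*))\Big].$$
As in [7], $\kappa$ is the infimum of $P_0P_i$ over parameters, contexts, assortments and $i\in S$. The equivalence set is $\mathcal W^*=\{w\in\mathcal W:f_w=f_{w^*}\}$.

**Assumption 1 (Realizability).** The parameter $w^*$ lies in a known compact set $\mathcal W\subset\mathbb B$.

**Assumption 2 (Smoothness of order $J\ge1$).** Utilities are bounded. For some $L\ge1$, all $x$ and all $w\in\mathbb B$, we have $\|\nabla^jf_w(x)\|\le j!L^j$ for $1\le j\le J$. The same bound holds in operator norm for $j=J+1$.

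**Assumption 3 ($n$ stochastic rounds).** In rounds $1,\dots,n$, the features are i.i.d. from a distribution $\mathcal D$. Later features, and all revenues, may depend arbitrarily on the past.

**Assumption 4 (Geometric condition).** With features drawn from $\mathcal D$ and $S\sim\mathrm{unif}(\mathcal S)$,
$$\ell_{\rm sq}(w):=\mathbb E\sum_{i\in S}\big(f_w(x_i)-f_{w^*}(x_i)\big)^2\ \ge\ \frac\mu2\,\mathrm{dist}(w,\mathcal W^*)^2\qquad\text{for all }w\in\mathcal W.$$

**Discussion of assumptions.** For $J=1$, Assumption 2 is the boundedness assumption of [7]. Assumption 4 implies their two-branch geometric condition. Conversely, distances in $\mathbb B$ are at most $2$, so their condition with constants $(\mu,\tau,\gamma)$ implies ours with $\min\{\mu,2^{\gamma-2}\tau\}$.

**Sigmoid networks.** The class $\mathcal F_{m,d}$ consists of the functions
$$f_w(x)=a_0+\sum_{j=1}^ma_j\,\sigma(\langle\theta_j,x\rangle+b_j),\qquad w=\big(a_0,(a_j,\theta_j,b_j)_{j\le m}\big)\in\mathcal W=\mathbb B .$$
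Here $d_w=m(d+2)+1$. Assumption 2 holds for every $J$ with $L=2m+1$ (Lemma 8). Since $|f_w|\le\sqrt{m+1}$, the constant $\kappa$ is bounded below in terms of $m$ and $K$.

If $w^*$ is interior and isolated in $\mathcal W^*$, the trace of $\nabla^2\ell_{\rm sq}(w^*)$ gives $\mu\le2KL^2/d_w$. So $\mu\asymp1/d$ is the best conditioning such a network can have.

### 2.2 Challenges of a Short Stochastic Phase

After $n$ stochastic rounds, the parameter is known to within $\rho\approx d/\sqrt n$. The Taylor term of order $k$ then has size $\rho^k$ and lies in a space of dimension about $d^k$. Two obstacles stand between this observation and a lower bound.

First, the lower-order terms are larger and would usually reveal the parameter. They must vanish on the adversarial contexts while the network stays well conditioned under $\mathcal D$.

Second, an agent can use a little knowledge of a hidden direction to choose more informative items. For polynomial rewards on a fixed ball, this saves a factor $\sqrt d$ [6, 10]. The adversary must prevent this while keeping a good item available, and its menus must not give the parameter away.

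## 3 Main Results

### 3.1 Algorithm

Given $t_0\le n$ and $\delta\in(0,1)$, set
$$\zeta=\log\frac{3LT}\delta,\quad \rho^2=\frac{192\,d_w\zeta}{\kappa\mu t_0},\quad \eta=2L\rho,\quad \beta=162\,d_w\zeta,\quad \varepsilon=\sqrt{d_w/T}.$$

**Uniform exploration phase.** As in [7], offer $S_t\sim\mathrm{unif}(\mathcal S)$ for $t\le t_0$, and let $\hat w_0$ maximize the likelihood over $\mathcal W$. Define
$$\mathcal W_0=\{w\in\mathcal W:\|w-\hat w_0\|\le\rho\},\qquad \phi(x)=\Big(\frac{(2\rho)^j}{j!}\nabla^jf_{\hat w_0}(x)\Big)_{j=1}^J .$$
Write $\phi_{ti}=\phi(x_{ti})$ and $\phi_{t0}=0$.

**Optimistic exploration phase.** Start from $V_{t_0+1}=d_wI$. In each round $t>t_0$:

1. Let $\hat w_t$ maximize the likelihood of rounds $t_0+1,\dots,t-1$ over $\mathcal W_0$.
2. Compute $z_{ti}=f_{\hat w_t}(x_{ti})+\min\{1,\sqrt\beta\,\|\phi_{ti}\|_{V_t^{-1}}+\varepsilon\}$ for $i\in[N]$.
3. Offer $S_t\in\arg\max_{S\in\mathcal S}R_t(S,z_t)$.
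4. Let $q_t=P(g_t(\hat w_0))$ on $S_t\cup\{0\}$. Set $\Sigma_t=\mathrm{Cov}_{i\sim q_t}(\phi_{ti})$ and $V_{t+1}=V_t+\Sigma_t$.

For fixed $J$, steps 2–4 take polynomial time. Step 1 calls a non-convex likelihood oracle in every round, whereas [7] calls one only for the pilot.

### 3.2 Regret Bounds

**Theorem 1 (Lower bound).** For every $m\ge1$ there are $c_m,\mu_m,C_m>0$ with the following property. Let $1\le k\le m$, $K\ge1$, $d\ge C_m$, $T\ge C_md$ and $1\le n\le T/2$. For every algorithm, there are instances in $\mathcal F_{m,d}$ with unit revenues that satisfy Assumptions 1–4 with $\mu=\mu_m/d$ and give the following bounds.

(a) With $N=K2^{d-1}$ and adaptive menus,
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{c_m}K\min\Big\{T,\ T\Big(\frac{d^2}n\Big)^{k/2},\ d^{(k+1)/2}\sqrt T\Big\}.$$

(b) With $N=K(d-1)^k$ and one fixed menu after round $n$,
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{c_m}K\min\Big\{T,\ T\Big(\frac dn\Big)^{k/2},\ d^{k/2}\sqrt T\Big\}.$$

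Both bounds hold even if the agent knows $\mathcal D$ and the adversary's rule.

**Theorem 2 (Upper bound).** Suppose that Assumptions 1–4 hold, $\eta\le1/2$ and $\eta^{J+1}\le\varepsilon$. With probability at least $1-2\delta$, the algorithm satisfies
$$\mathrm{Regret}_T\le t_0+C\zeta\big(d_w^{k/2}\sqrt T+T\eta^k\big)\qquad\text{for every integer }k\ge2,$$
where $C$ is a universal constant.

Let $\mathfrak R(n,T)$ be the minimax expected regret over all instances in $\mathcal F_{m,d}$, with any $N$, that satisfy Assumptions 1–4 with $\mu=\mu_m/d$. The agent knows $n$ and $T$.

**Theorem 3 (Minimax regret).** Fix $K$ and $2\le k\le m$. Let $d\ge C_m$ and $d^2\le n\le T/2$. If
$$d\,(T/d)^{1/k}\le n\le d\,(T/d)^{1/(k-1)},$$
then
$$\mathfrak R(n,T)=\tilde\Theta\Big(d^{k/2}\sqrt T+T\Big(\frac{d^2}n\Big)^{k/2}\Big).$$
The notation hides only powers of $\log T$ and constants depending on $m$ and $K$.

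**Discussion of Theorem 3.** The intervals cover every $n$ from $\max\{d^2,d(T/d)^{1/m}\}$ to $T/2$. The first term dominates as soon as $n\ge dT^{1/k}$. The regret therefore falls by a factor $\sqrt d$ while $n$ grows by a factor $d^{1/k}$, and then stays flat until the next interval.

In particular, let $\alpha\in(1/m,1)$ and let $T$ exceed a suitable power of $d$, depending on $\alpha$. Then
$$\mathfrak R(\lfloor T^\alpha\rfloor,T)=\tilde\Theta\Big(\sqrt{d^{\,\lfloor1/\alpha\rfloor+1}\,T}\Big).$$
By Theorem 1(b), a fixed menu of polynomial size already forces this rate divided by $\sqrt d$.

This shows how far [7] can be improved on these networks. At their phase length $d\sqrt T$, the regret improves from $d^2\sqrt T$ to $d\sqrt T$. At their regret $d^2\sqrt T$, and for $m\ge4$, the phase shortens to $dT^{1/4}$. Neither can be improved by a further polynomial factor.

**Remark 1 (Dependence on $\kappa$).** Take any class with $J=2$, and let $T\ge64d_w$. Suppose that $t_0=\lceil768L^2d_w\zeta(T/d_w)^{1/3}/(\kappa\mu)\rceil$ stochastic rounds are available. Then $\eta^3\le\varepsilon\le1/8$, and Theorem 2 with $k=3$ gives
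$$\mathrm{Regret}_T=\tilde O\Big(d_w^{3/2}\sqrt T+\frac{L^2d_w^{2/3}T^{1/3}}{\kappa\mu}\Big).$$

### 3.3 Regret Analysis

We state the main lemmas here and prove them in the appendix.

**Hard networks.** Fix $k\le m$. Let $p=d-1$, index the coordinates by $0,\dots,p$, and put $Q=\{\pm p^{-1/2}\}^p$. Choose small constants $a,b$ with $a\sigma^{(k)}(b)>0$, which is possible because $\sigma^{(k)}$ has isolated zeros. Also choose small distinct $\omega_1,\dots,\omega_m>0$.

For a radius $\rho>0$, chosen afresh for the lower bound, and $u\in Q\cup\{0\}$, define $w^u$ by
$$(a_j,\theta_j)=\begin{cases}\big(a(-1)^{k-j}\binom kj,\ (\omega_j,\,j\rho u)\big)&1\le j\le k,\\[2pt] \big(a,\ (\omega_j,\,0)\big)&k<j\le m,\end{cases}\qquad b_j=b,\qquad a_0=-\sigma(b)\sum_{j=1}^ma_j .$$
On the hyperplane $x_0=0$, this network is a $k$-th finite difference. For $\|y\|\le1$, there is $\xi$ with $|\xi-b|\le k\rho$ such that
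$$f_{w^u}(0,y)=a\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma\big(b+j\rho\langle u,y\rangle\big)=a\,\sigma^{(k)}(\xi)\,\rho^k\langle u,y\rangle^k .$$

Put $\Delta=a\sigma^{(k)}(b)\rho^k$. We fix the constants and $\rho_0>0$, depending only on $m$ and $k$, so that every $\rho\le\rho_0$ gives $\|w^u\|\le1/(2+2\sqrt m)$, $\Delta\le1/2$, and
$$f_{w^u}(0,y)=c(u,y)\,\Delta\,\langle u,y\rangle^k\quad\text{with }c(u,y)\in[\tfrac12,2].\tag{1}$$

Let $\mathcal D$ be the law of $s_0e_0+s_1e_I$, where $(s_0,s_1)$ is uniform on the unit disc and $I$ is independent and uniform on $[p]$. Under $\mathcal D$, coordinate $0$ tells the hidden units apart.

**Lemma 1 (Geometric condition).** After decreasing $\rho_0$ if necessary, there is $\mu_m>0$ such that Assumption 4 holds on all of $\mathbb B$ with $w^*=w^u$ and $\mu=\mu_m/d$. This is true for all $d\ge2$, $u\in Q$ and $\rho\le\rho_0$.

**The adversary.** Let $M=\mathbb E_{y\sim\mathrm{unif}(Q)}\langle u,y\rangle^{2k}$. It does not depend on $u\in Q$, and $M\le(2k-1)!!\,p^{-k}$ by Khintchine's inequality. After round $n$, every feature has the form $(0,y_{ti})$. Define
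$$\lambda_t(u)=\operatorname*{avg}_{i\in S_t}\langle u,y_{ti}\rangle^{2k},\qquad \pi_t(u)\propto\exp\Big(\sum_{n<s<t}\lambda_s(u)\Big)\quad(u\in Q),$$
$$A_t=\big\{y\in Q:\ \mathbb E_{u\sim\pi_t}\langle u,y\rangle^{2k}\le2M\big\}.$$
The menu contains $K$ copies of $(0,y)$ for each $y\in A_t$, padded with zero vectors to size $K2^p$. Thus the adversary withdraws items that are aligned with directions the agent has already probed. Its rule depends only on past assortments.

**Lemma 2 (Menus).** Along every history, the following hold.

(i) $\sum_{t>n}\lambda_t(u)\le p+4MT$ for every $u\in Q$.

(ii) For every $t>n$, the set $A_t$ is non-empty and $A_t=-A_t$. At most a fraction $2e^{-p/16}$ of the points $u\in Q$ have $\max_{y\in A_t}\langle u,y\rangle<1/2$.

Part (i) limits both the agent's information and its reward. By part (ii), a good item remains on the menu until the history carries $\Omega(d)$ bits about $u$.

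**Convergence of $\hat w_0$.** We now return to the algorithm and its parameters.

**Lemma 3 (Pilot estimator).** With probability at least $1-\delta$, the set $\mathcal W_0$ contains some $\tilde w\in\mathcal W^*$.

**Confidence set and optimism.** Let $\psi(w)=\big(((w-\hat w_0)/(2\rho))^{\otimes j}\big)_{j=1}^J$ and $\vartheta_t=\psi(\hat w_t)-\psi(\tilde w)$. The next two lemmas use the hypotheses of Theorem 2.

**Lemma 4 (Confidence set).** With probability at least $1-2\delta$, the event of Lemma 3 holds and $\|\vartheta_t\|_{V_t}^2\le\beta$ for all $t_0<t\le T$.

**Lemma 5 (Regret in one round).** On this event, round $t>t_0$ has regret at most $4\sqrt{\beta\operatorname{tr}(V_t^{-1}\Sigma_t)}+4\varepsilon$.

The radius $\beta$ scales with $d_w$, although $\phi$ has about $d_w^J$ coordinates. The weights in $\phi$ make order $j$ cost about $\min\{d_w^{(j+1)/2}\sqrt T,\,T\eta^j\}$, which matches Theorem 1(a) term by term.

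## 4 Conclusion

For well-conditioned sigmoid networks, regret $d^{k/2}\sqrt T$ costs about $dT^{1/k}$ stochastic rounds. A phase that grows polynomially with the horizon is therefore needed for any $N$-independent $\sqrt T$ bound whose degree in $d$ does not grow with the width.

We have not tracked the dependence on $m$ or optimized the dependence on $K$. Two cases remain open: phases shorter than $d(T/d)^{1/m}$, and the last factor $\sqrt d$ for menus of polynomial size.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. Operations Research, 2019.

[3] Y. Bai, J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[4] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.

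[5] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. Neural Networks, 1996.

[6] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.

[7] T. Hwang, D. Kim, M. Oh. Tractable multinomial logit contextual bandits with non-linear utilities. NeurIPS, 2025; arXiv:2601.06913.

[8] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

[9] K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. arXiv:1901.02470.

[10] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660.

[11] J. Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. NeurIPS, 2024.

[12] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

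[13] C. Liu, Y.-X. Wang. Global optimization with parametric function approximation. ICML, 2023.

[14] Y. Lu, A. Meisami, A. Tewari. Low-rank generalized linear bandit problems. arXiv:2006.02948.

[15] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

[16] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[17] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[18] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.

[19] M. Zhang, H. Luo. Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

[20] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

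## Appendix A. Related Works

**Contextual MNL bandits.** For linear utilities, Lee and Oh [11] obtain a $\kappa$-free leading term using the covariance of the features under the choice distribution. We use the same matrix with Taylor features. The two-phase design of [7] follows Liu and Wang [13], who introduced the geometric condition for a fixed action set. Both papers take a first phase of order $\sqrt T$, and neither bounds its necessary length from below.

**Beyond linear models.** For rank-one polynomial rewards of degree $k\ge2$ on the unit ball, Huang et al. [6] establish the rate $\sqrt{d^kT}$. See also [10] for $k=2$ and [16] for general ridge functions. This improves on the eluder bound $\sqrt{d^{k+1}T}$ derived from [17]. Theorem 1(b) transfers this type of hardness to well-conditioned networks.

Jun et al. [9] conjectured the rate $d^{3/2}\sqrt T$ for bilinear bandits, from a signal-to-noise heuristic on the hypercube. The heuristic fails on the ball because the agent can adapt [6]. Lemma 2 provides menus on which it becomes valid in every degree, and this is the source of the extra $\sqrt d$ in Theorem 1(a). Jin [8] shows that adaptive menus increase regret in linear bandits. His adversary plants actions correlated with the parameter, while ours uses exponential weights [4] on the agent's own actions.

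**Borrowed tools.** Obtaining monomials from finite differences of an activation is classical [12]. The identifiability facts in Step 1 of Appendix B are due to Sussmann [18] and Fukumizu [5], and we include a proof. Higher-order expansions of networks appear in [3]. Pairing a low-dimensional confidence radius with a lifted design appears in [14, 17]. We also use the potential argument of [1], the optimism argument of [2], and the likelihood analysis of [20].

## Appendix B. Proof of Lemma 1

Let $G$ be the group generated by permutations of the hidden units and the flips
$$(a_0,a_j,\theta_j,b_j)\mapsto(a_0+a_j,-a_j,-\theta_j,-b_j).$$
Its $2^mm!$ elements are linear maps of norm at most $1+\sqrt m$. They preserve $f_w$, because $\sigma(-s)=1-\sigma(s)$. Hence $Gw^u\subset\mathcal W^*$.

For $i\in[p]$, let $\Pi_iw$ be the network on $\mathbb R^2$ obtained by keeping only coordinates $0$ and $i$ of each $\theta_j$. Let $\Pi_0w$ keep only coordinate $0$. These maps commute with $G$ and do not increase norms. The planar network $v^0=\Pi_iw^0$ depends on neither $i$ nor $d$. With $L^2$ referring to the uniform law on the disc,
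$$\mathbb E_{\mathcal D}(f_w-f_{w^u})^2=\frac1p\sum_{i=1}^p\|f_{\Pi_iw}-f_{\Pi_iw^u}\|_{L^2}^2 .\tag{2}$$

**Step 1: identifiability in the plane.** Let $l_1,\dots,l_q$ be non-constant affine functions on $\mathbb R^2$ with $l_i\ne\pm l_j$ for $i\neq j$. Suppose that
$$\alpha_0+\sum_j\big[\alpha_j\sigma(l_j)+\chi_j\,\sigma'(l_j)\big]=0$$
on the disc, where the $\alpha_j$ are real constants and the $\chi_j$ are real affine functions. We claim that they all vanish.

Discard the indices $j\ge1$ with $(\alpha_j,\chi_j)=(0,0)$, and suppose that some remain. Restrict to a generic line through the origin, so that the hypotheses on the $l_j$ persist and every non-zero $\chi_j$ stays non-zero. After flips, $l_j(t)=\nu_jt+\tau_j$ with $\nu_j>0$. The identity extends meromorphically to $t\in\mathbb C$.

Take $j$ with $\nu_j$ largest, and let $t_*=(\mathrm i\pi-\tau_j)/\nu_j$. The poles of $\sigma$ are the odd multiples of $\mathrm i\pi$, so no other unit has a pole at $t_*$. There $\sigma'(l_j)$ has a double pole and $\sigma(l_j)$ a simple one, which forces $\chi_j(t_*)=0$. As $t_*$ is not real, $\chi_j=0$, and then $\alpha_j=0$. This contradiction proves the claim.

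The claim has two consequences.

- The differential of $v\mapsto f_v\in L^2$ is injective at $v^0$. Indeed, a directional derivative equals $\dot a_0+\sum_j[\dot a_j\sigma(l_j)+a_j\dot l_j\sigma'(l_j)]$, with $l_j=\omega_js_0+b$ and $a_j\ne0$. By symmetry, the differential is injective at every point of $Gv^0$.

- If $f_v=f_{v^0}$, then $v\in Gv^0$. To see this, group the non-constant units of both networks by their affine function up to sign. Each of the $m$ units of $v^0$ lies in a different group and must be cancelled by a unit of $v$. Since $v$ has only $m$ units, the matching is one-to-one, and all weights agree after flips.

**Step 2: a uniform bound in the plane.** There are $c_1,\rho_1>0$ such that
$$\|f_v-f_{v'}\|_{L^2}\ge c_1\min_{\gamma\in G}\|v-\gamma v'\|\qquad\text{whenever }\|v\|\le1,\ \|v'-v^0\|\le\rho_1 .\tag{3}$$
Otherwise, by compactness, there are $v_s\to v$ and $v'_s\to v^0$ with $\|f_{v_s}-f_{v'_s}\|_{L^2}<s^{-1}\min_\gamma\|v_s-\gamma v'_s\|$. Then $f_v=f_{v^0}$, so $v=\gamma v^0$ for some $\gamma$. Both $v_s$ and $\gamma v'_s$ tend to $\gamma v^0$. A $C^1$ map on a finite-dimensional space is bi-Lipschitz near a point where its differential is injective. This is a contradiction.

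Decrease $\rho_0$ so that $\|w^u-w^0\|\le\rho_1$.

**Step 3: combining the planes.** The $\omega_j$ are distinct and positive, so the points $\gamma\Pi_0w^0$, $\gamma\in G$, are distinct. Let $c_2\in(0,1]$ be a lower bound on their separation.

Given $w\in\mathbb B$, let $\gamma_*$ minimize $\|\Pi_0(w-\gamma w^0)\|$. Since $\Pi_0w^u=\Pi_0w^0$, every $\gamma\ne\gamma_*$ and $i\in[p]$ satisfy
$$\|\Pi_i(w-\gamma w^u)\|\ge\frac{c_2}2\ge\frac{c_2}4\|\Pi_i(w-\gamma_*w^u)\| .$$
The outer inequality also holds for $\gamma=\gamma_*$. Combine this with (2), (3), the bound $\sum_i\|\Pi_iw'\|^2\ge\|w'\|^2$, and $\mathbb E|S|\ge1/2$ to get
$$\ell_{\rm sq}(w)=\mathbb E|S|\cdot\mathbb E_{\mathcal D}(f_w-f_{w^u})^2\ge\frac{c_1^2c_2^2}{32\,p}\,\|w-\gamma_*w^u\|^2 .$$
Take $\mu_m$ to be the minimum of $c_1^2c_2^2/16$ over $k\le m$. ∎

## Appendix C. Proof of Lemma 2

(i) Let $\Phi_t=\sum_{u\in Q}\exp(\sum_{n<s<t}\lambda_s(u))$, so that $\Phi_{n+1}=2^p$. Every offered $y_{ti}$ lies in $A_t\cup\{0\}$, so $\mathbb E_{\pi_t}\lambda_t\le2M$. Since $e^s\le1+2s$ on $[0,1]$,
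$$\Phi_{t+1}/\Phi_t=\mathbb E_{\pi_t}e^{\lambda_t}\le1+4M .$$
Hence $\sum_{t>n}\lambda_t(u)\le\log\Phi_{T+1}\le p+4MT$.

(ii) Symmetry is immediate. The mean of $\mathbb E_{\pi_t}\langle u,y\rangle^{2k}$ over $y\in Q$ is $M$, so Markov's inequality gives $|A_t|\ge|Q|/2$.

Let $H$ be the Hamming distance from a uniform $u\in Q$ to $A_t$, and let $s=\mathbb EH$. The bounded differences inequality [15] gives
$$\tfrac12\le\Pr(H=0)\le e^{-2s^2/p},\qquad \Pr(H>p/4)\le e^{-2(p/4-s)_+^2/p}.$$
Since $s^2+(p/4-s)_+^2\ge p^2/32$, multiplying these yields $\Pr(H>p/4)\le2e^{-p/16}$. Finally, $\max_{y\in A_t}\langle u,y\rangle=1-2H/p$. ∎

## Appendix D. Proof of Theorem 1

The instances $w^u$ satisfy the assumptions by Lemmas 1 and 8. We begin with two estimates that serve both parts.

**Information.** Let $\mathbb P_u$ be the law of the history under $w^u$. The rules generating menus and assortments do not involve $u$. By the chain rule, the KL divergence between $\mathbb P_u$ and $\mathbb P_0$, in either direction, is the expected sum of the divergences between the choice distributions.

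On the support of $\mathcal D$, we have $|f_{w^u}-f_{w^0}|\le m^2\rho/\sqrt p$. After round $n$, all utilities vanish under $w^0$. Under $w^u$, they are at most $2\Delta|\langle u,y_{ti}\rangle|^k\le1$ in absolute value, by (1). By Lemma 6(i) and (ii), the divergence in round $t$, in either direction, is at most
$$\frac{m^4\rho^2}p\quad(t\le n),\qquad\qquad \frac12\sum_{i\in S_t}\frac{e^2}{1+|S_t|}\,4\Delta^2\langle u,y_{ti}\rangle^{2k}\le15\Delta^2\lambda_t(u)\quad(t>n).\tag{4}$$

**Regret.** In a round $t>n$, let $g_{ti}\in[-1,1]$ be the true utilities and let $g_t^*$ be their maximum. In both parts $g^*_t\ge0$, and the maximum is attained by at least $K$ items. Then
$$\text{regret in round }t\ \ge\ \frac1{38K}\Big(g_t^*-\operatorname*{avg}_{i\in S_t}g_{ti}\Big).\tag{5}$$
If $S_t$ is empty, the regret is at least $1/2$ and (5) holds. Otherwise,
$$Ke^{g_t^*}-\sum_{i\in S_t}e^{g_{ti}}\ge\frac Ke\Big(g_t^*-\operatorname*{avg}_{i\in S_t}g_{ti}\Big).$$
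The map $s\mapsto s/(1+s)$ has slope at least $K^{-2}(1+e)^{-2}$ on $[0,Ke]$, and $e(1+e)^2<38$. This proves (5).

**Part (a).** Use the adversary of Section 3.3, so that $g_t^*\ge0$ by (1) and $A_t=-A_t$. Let $U$ be uniform on $Q$, and let $\mathbb P$ be the joint law of $U$ and the history under $w^U$. Let $\mathbb Q=\mathrm{unif}(Q)\otimes\mathbb P_0$. Set
$$\rho=c\min\big\{1,\ p/\sqrt n,\ (p^{k+1}/T)^{1/(2k)}\big\}.$$
For a small enough $c=c(m)\le\rho_0$, (4) and Lemma 2(i) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{m^4n\rho^2}p+15\Delta^2(p+4MT)\le\frac p{64}.$$

Let $E_t$ be the event that $\max_{y\in A_t}\langle U,y\rangle<1/2$. Under $\mathbb Q$, the set $A_t$ is independent of $U$, so $\mathbb Q(E_t)\le2e^{-p/16}$ by Lemma 2(ii). Data processing gives
$$\mathbb P(E_t)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E_t))}\le\frac{p/64+\log2}{p/16-\log2}\le\frac12\qquad(p\ge67).$$
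By (1), it follows that $\mathbb Eg_t^*\ge2^{-k-2}\Delta$ for every $t>n$.

On the other hand, Cauchy–Schwarz and Lemma 2(i) show that, along every history,
$$\sum_{t>n}\operatorname*{avg}_{i\in S_t}g_{ti}\le2\Delta\sum_{t>n}\sqrt{\lambda_t(U)}\le2\Delta T\sqrt{p/T+4M}.$$
This is at most $2^{-k-4}\Delta T$ when $C_m$ is large enough. Summing (5) over the $T-n\ge T/2$ adversarial rounds gives
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{2^{-k-4}\Delta T}{38K}.$$
Some $u\in Q$ attains this average. Substituting $\Delta=a\sigma^{(k)}(b)\rho^k$ proves (a).

**Part (b).** Let $D=p^k$, and draw $2D$ independent uniform points of $Q$. For some outcome, the sums $\sum_{j\ne i}\langle y_i,y_j\rangle^{2k}$ have average at most $2DM$. At least $D$ of these sums are then at most $4DM$. Keep $D$ such points and relabel them $y_1,\dots,y_D$, so that
$$\sum_{j=1}^D\langle y_i,y_j\rangle^{2k}\le B:=1+4(2k-1)!!\qquad(i\le D).$$
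The fixed menu contains $K$ copies of each $(0,y_i)$. Let $U$ be uniform on this list, so that $g_t^*\ge\Delta/2$. Define $\mathbb P$ and $\mathbb Q$ as before with this prior, and set
$$\rho=c\min\big\{1,\ \sqrt{p/n},\ (p^k/T)^{1/(2k)}\big\}.$$

Under $\mathbb Q$, the assortments are independent of $U$, so $\mathbb E_{\mathbb Q}\lambda_t(U)\le B/D$. For small $c$, (4) gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{m^4n\rho^2}p+\frac{15\Delta^2TB}D\le\frac1{512}.$$
By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are within $1/32$ in total variation.

Let $Z=\frac1{T-n}\sum_{t>n}\sqrt{\lambda_t(U)}\in[0,1]$. For large $C_m$, we have $\mathbb E_{\mathbb Q}Z\le\sqrt{B/D}\le1/32$, and so $\mathbb E_{\mathbb P}Z\le1/16$. By (5),
$$\mathbb E\,\mathrm{Regret}_T\ge\frac{T-n}{38K}\Big(\frac\Delta2-\frac\Delta8\Big),$$
which proves (b). ∎

## Appendix E. Proofs of Lemmas 3–5

**Proof of Lemma 3.** Every choice distribution in the model has $P_i\ge\kappa$ for $i\in S$, and $P_0\ge\sum_{i\in S}P_0P_i\ge|S|\kappa$. For two such distributions with utility difference $v$, Lemma 6(iii) gives
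$$8h^2\ge\kappa\min_c\sum_{i\in S}\big[(v_i-c)^2+c^2\big]\ge\frac\kappa2\sum_{i\in S}v_i^2 .$$
The i.i.d. case of Lemma 7 now yields $\kappa\,\ell_{\rm sq}(\hat w_0)/16\le6d_w\zeta/t_0$. By Assumption 4, $\mathrm{dist}(\hat w_0,\mathcal W^*)\le\rho$. ∎

For the next two proofs, let $w,w'\in\mathcal W_0$. Then
$$\|\psi(w)\|^2\le\tfrac13,\qquad|f_w(x)-f_{\hat w_0}(x)|\le L\rho\le\tfrac14,\tag{6}$$
and Taylor's theorem gives
$$\big|f_w(x)-f_{w'}(x)-\langle\phi(x),\psi(w)-\psi(w')\rangle\big|\le2(L\rho)^{J+1}\le\varepsilon .\tag{7}$$

**Proof of Lemma 4.** Condition on a first phase for which the event of Lemma 3 holds, and apply Lemma 7 to $\mathcal W_0$. By (6) and Lemma 6(i) and (iii), with probability at least $1-\delta$ and for all $t$,
$$\sum_{t_0<s<t}\mathrm{Var}_{q_s}\big(g_s(\hat w_t)-g_s(w^*)\big)\le8e^{1/2}\cdot6d_w\zeta .$$
Together with (6) and (7), this gives
$$\|\vartheta_t\|_{V_t}^2=d_w\|\vartheta_t\|^2+\sum_{t_0<s<t}\mathrm{Var}_{i\sim q_s}\langle\phi_{si},\vartheta_t\rangle\le\tfrac43d_w+96e^{1/2}d_w\zeta+2T\varepsilon^2\le\beta .\qquad∎$$

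**Proof of Lemma 5.** Put $g=g_t(w^*)$ and $v=z_t-g$. By (6), (7) and Lemma 4,
$$|f_{\hat w_t}(x_{ti})-g_i|\le\min\{1,\sqrt\beta\,\|\phi_{ti}\|_{V_t^{-1}}+\varepsilon\},$$
so $v\ge0$.

The inequality $R_t(S,g)\ge s$ is equivalent to $\sum_{i\in S}e^{g_i}(r_{ti}-s)\ge s$. It is preserved if we drop the items with $r_{ti}<s$ and raise the remaining utilities. Hence $\max_SR_t(S,g)\le R_t(S_t,z_t)$.

The segment from $g$ to $z_t$ stays within $5/4$ of $g_t(\hat w_0)$ in the maximum norm. By Lemma 6(i) and (ii), the regret is at most
$$R_t(S_t,z_t)-R_t(S_t,g)=\mathrm{Cov}_{P(\xi')}(r_t,v)\le\tfrac12e^{5/4}\sqrt{\mathrm{Var}_{q_t}(v)}.$$

Define $F(\phi)=\langle\phi,\vartheta_t\rangle+\min\{1,\sqrt\beta\,\|\phi\|_{V_t^{-1}}\}$. By (7), $|v_i-F(\phi_{ti})|\le2\varepsilon$ for all $i\in S_t\cup\{0\}$. By Lemma 4, $F$ is $2\sqrt\beta$-Lipschitz for $\|\cdot\|_{V_t^{-1}}$. Comparing $F(\phi_{ti})$ with $F(\mathbb E_{q_t}\phi_{ti})$ gives
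$$\sqrt{\mathrm{Var}_{q_t}(v)}\le2\sqrt{\beta\operatorname{tr}(V_t^{-1}\Sigma_t)}+2\varepsilon .$$
The lemma follows because $e^{5/4}<4$. ∎

## Appendix F. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Block $j$ of $\phi$ has dimension $d_w^j$ and norm at most $\eta^j$. In particular $\operatorname{tr}(V_t^{-1}\Sigma_t)\le1$, so
$$\operatorname{tr}(V_t^{-1}\Sigma_t)\le2\log\big(1+\operatorname{tr}(V_t^{-1}\Sigma_t)\big)\le2\log\frac{\det V_{t+1}}{\det V_t}.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying the AM–GM inequality within each block,
$$\sum_{t>t_0}\operatorname{tr}(V_t^{-1}\Sigma_t)\le2\sum_{j=1}^Jd_w^j\log\Big(1+\frac{T\eta^{2j}}{d_w^{j+1}}\Big)\le4\zeta d_w^{k-1}+\frac{8T\eta^{2k}}{3d_w}.$$
The last step bounds the logarithm by $\zeta$ for $j<k$, and uses $\log(1+s)\le s$ for $j\ge k$. By Lemma 5 and Cauchy–Schwarz,
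$$\mathrm{Regret}_T\le t_0+4\sqrt{\beta T\Big(4\zeta d_w^{k-1}+\frac{8T\eta^{2k}}{3d_w}\Big)}+4\sqrt{d_wT}.$$
Substituting $\beta=162d_w\zeta$ completes the proof. ∎

**Proof of Theorem 3.** We have $T\ge2d^2\ge C_md$ and $T(d^2/n)^{j/2}\le T$ for every $j\ge1$. Moreover,
$$T(d^2/n)^{j/2}\le d^{(j+1)/2}\sqrt T\iff n\ge d(T/d)^{1/j},$$
and the same equivalence holds with both inequalities reversed. Theorem 1(a) therefore gives $\Omega(d^{k/2}\sqrt T)$ in degree $k-1$, and $\Omega(T(d^2/n)^{k/2})$ in degree $k$.

For the upper bound, take $\delta=1/T$, $J=\lceil\log_2T\rceil$ and $t_0=\min\{n,\lceil d\sqrt T\rceil\}$. Then $\eta^2=O(d^2\log T/t_0)$. We claim that for every $2\le j\le m$,
$$\mathbb E\,\mathrm{Regret}_T=\tilde O\big(d^{j/2}\sqrt T+T(d^2/t_0)^{j/2}\big).$$
If $\eta\le1/2$, then $\eta^{J+1}\le1/T\le\varepsilon$, and the claim follows from Theorem 2. If $\eta>1/2$, it holds for any policy because $T\le2^jT\eta^j$.

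When $t_0=n$, take $j=k$. Otherwise take $j=2$, which gives $\tilde O(d\sqrt T)$. ∎

## Appendix G. Auxiliary Lemmas

**Lemma 6.** Let $g,g'\in\mathbb R^S$ and $v=g-g'$, with $v_0=0$.

(i) If $\|v\|_\infty\le s$, then $P_i(g)\le e^{2s}P_i(g')$ for all $i\in S\cup\{0\}$. Consequently $\mathrm{Var}_{P(g)}\le e^{2s}\,\mathrm{Var}_{P(g')}$.

(ii) There are $\xi,\xi'$ on the segment from $g$ to $g'$ such that
$$\mathrm{KL}(P(g)\|P(g'))=\tfrac12\mathrm{Var}_{P(\xi)}(v),\qquad R_t(S,g)-R_t(S,g')=\mathrm{Cov}_{P(\xi')}(r_t,v).$$

(iii) $8h^2(P(g),P(g'))\ge\min_c\sum_{i\in S\cup\{0\}}\min\{P_i(g),P_i(g')\}\,(v_i-c)^2$.

*Proof.* Let $\Lambda(g)=\log(1+\sum_{i\in S}e^{g_i})$. Then $\log(P_i(g)/P_i(g'))=v_i-(\Lambda(g)-\Lambda(g'))$ and $|\Lambda(g)-\Lambda(g')|\le\|v\|_\infty$. This gives (i), using $\mathrm{Var}(X)=\min_c\mathbb E(X-c)^2$.

For (ii), the divergence is the first-order Taylor remainder of $\Lambda$, whose second derivative along $v$ is $\mathrm{Var}_P(v)$. The derivative of $R_t$ along $v$ is $\mathrm{Cov}_P(r_t,v)$.

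For (iii), use $2h^2=\sum_i(\sqrt{P_i}-\sqrt{P'_i})^2$ and $|\sqrt x-\sqrt y|\ge\frac12\sqrt{\min\{x,y\}}\,|\log(x/y)|$. ∎

**Lemma 7 (Maximum likelihood).** Let a compact set $\mathcal W'\subset\mathcal W$ that meets $\mathcal W^*$ be fixed before a block of rounds. Write $h_s^2(w)=h^2(P(g_s(w)),P(g_s(w^*)))$, with both distributions on $S_s\cup\{0\}$. With probability at least $1-\delta$, on every initial segment of the block, any likelihood maximizer $\hat w\in\mathcal W'$ satisfies
$$\sum_sh_s^2(\hat w)\le6d_w\zeta .$$
If the contexts and assortments are i.i.d., the same statement holds with the function $h_s^2(\cdot)$ replaced by its expectation.

*Proof.* Take a $1/(LT)$-net $\mathcal N\subset\mathcal W'$ of size at most $(3LT)^{d_w}$. For fixed $w$, the process
$$\prod_s e^{h_s^2(w)}\sqrt{\frac{P_{i_s}(g_s(w))}{P_{i_s}(g_s(w^*))}}$$
is a non-negative supermartingale, since the square root has conditional mean $1-h_s^2(w)$. By Ville's inequality and a union bound, with probability at least $1-\delta$, every $w\in\mathcal N$ and every initial segment satisfy
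$$\sum_sh_s^2(w)\le\frac12\sum_s\log\frac{P_{i_s}(g_s(w^*))}{P_{i_s}(g_s(w))}+d_w\zeta .$$

Let $w$ be the net point nearest to $\hat w$. By Lemma 6(i), their log-probabilities differ by at most $2/T$. Since $\hat w$ is at least as likely as $w^*$, the first term on the right is at most $1$. The value of $h^2$ between the distributions of $w$ and $\hat w$ is at most $1/T$ in each round. The triangle inequality for $h$ then gives
$$\sum_sh_s^2(\hat w)\le2(1+d_w\zeta)+2\le6d_w\zeta .$$
In the i.i.d. case, include the context and assortment of round $s$ in the conditional expectation. ∎

**Lemma 8.** Every $f_w\in\mathcal F_{m,d}$ satisfies $\|\nabla^jf_w(x)\|\le(2m+1)\,j!$ for all $j\ge1$.

*Proof.* On the strip $|\mathrm{Im}\,s|\le\pi/2$, we have $\mathrm{Re}\,e^{-s}\ge0$ and hence $|\sigma(s)|\le1$. Cauchy's estimate gives $|\sigma^{(j)}|\le j!(2/\pi)^j$ on $\mathbb R$.

Let $\bar x=(x,1)$, so that $\|\bar x\|\le\sqrt2<\pi/2$. The $j$-th derivative of hidden unit $i$ consists of $a_i\sigma^{(j)}\bar x^{\otimes j}$ and $j$ further terms, each of norm $|\sigma^{(j-1)}|\,\|\bar x\|^{j-1}\le(j-1)!$. Its norm is therefore at most $2\,j!$. Summing over the $m$ units and adding the output bias gives the bound. ∎
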